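# A Short Proof of the Bias and Covariance Expansions in Nonparametric Regression for Multivariate Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Local polynomial smoothing of multivariate longitudinal data can exploit the correlation both between visits and between response components. Xiang, Qiu and Pu (2013) proposed such an estimator and derived its asymptotic conditional bias and covariance by expanding several matrices entry by entry. This paper obtains both expansions from one law of large numbers and one Kronecker product identity. The response dimension, polynomial degree, derivative order and bandwidth ratios are arbitrary, and visit times may be tied. As in the original argument, the working covariance is a function of the visit times. We make explicit the regularity that is used: local eigenvalue bounds, a square-integrable kernel, and a condition on the point of estimation that holds almost everywhere. Two examples show that the original constants are not always correct. Our result supplies the correct ones. They equal the original ones when, for example, the bandwidths are equal and the covariance of two measurements is a continuous function of their own times.

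**Keywords:** Clustered Data, Conditional Bias, Local Polynomial Regression, Multivariate Longitudinal Data, Partial Density.

## 1 Introduction

Many longitudinal studies record several outcomes at each visit. A kernel estimator of the mean curves can then weight the measurements by their covariance across both visits and outcomes, and can give each outcome its own bandwidth. This paper is concerned with the asymptotic bias and covariance of such an estimator.

Kernel smoothing of a single outcome in clustered data has been studied at length. See Lin and Carroll (2000), Wang (2003) and, for recent work on regression discontinuity designs, Noack, Olma and Rothe (2026). The work closest to ours is that of Chen and Jin (2005), who used generalized inverses as local weights and described the design by partial densities, and that of Xiang, Qiu and Pu (2013), hereafter XQP, who extended this estimator to vector responses. The main theorem of XQP is their Proposition 1, which we quote from their manuscript. Its proof computes the expected entries of a Gram matrix through kernel moments with two bandwidths, and then those of a second matrix through kernel moments with four bandwidths. The fluctuations of both matrices and the bias vector require further calculations of the same kind. We know of no other proof of the multivariate result.

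The proof given here computes no matrix entry and no kernel moment. Apart from a negligible fraction, the subjects who enter the smoothing window do so at only one distinct time. The local design matrix of such a subject is a Kronecker product, so its contributions to the Gram matrix, the covariance and the bias can all be read off together. One law of large numbers then adds them up. The rescaling and the sandwich formula are standard (Ruppert and Wand, 1994; Fan and Gijbels, 1996), and XQP use them too. The classification of subjects by their tied visits comes from Chen and Jin (2005) and XQP. Our law of large numbers combines the usual argument for kernel averages (Parzen, 1962) with the comparison of an expected count and a hitting probability that is familiar from Korolyuk's theorem on point processes (cf. Leadbetter, 1968).

The proposition of XQP cannot be proved exactly as stated. Its rates are right, but its constants can be wrong when correlated components have different bandwidths, or when the variance at one visit depends on the times of other visits. We prove the expansions with constants that cover these cases too, and we give conditions under which they are the constants of XQP.

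Section 2 describes the estimator. Section 3 states the conditions and the results. Section 4 works out the two examples in which the original constants fail. Section 5 contains some concluding remarks. The proofs are in the appendix.

## 2 Estimation Method

Subject $i$ is seen at times $T_i=(t_{i1},\dots,t_{iJ})$ and yields $q$-dimensional responses

$$\boldsymbol y_{ij}=\boldsymbol m(t_{ij})+\boldsymbol\varepsilon_{ij},\qquad j=1,\dots,J,\quad i=1,\dots,n,$$

with $E(\boldsymbol\varepsilon_{ij}\mid T_i)=0$. Stack the responses in $\boldsymbol Y_i\in\mathbb R^{qJ}$, with component $l$ of visit $j$ in position $j+(l-1)J$. Let $V_i=\mathrm{Cov}(\boldsymbol Y_i\mid T_i)$, and let $\widehat V_i$ be a symmetric working covariance matrix.

Fix an interior point $t$ and a symmetric density $K$ that vanishes outside $[-1,1]$. Component $l$ has bandwidth $h_l=c_lh$, where $h=\max_l h_l$ and the $c_l\in(0,1]$ are constants. We call $[t-h,t+h]$ *the window*. Choose constants $b_l\in[c_l,1]$ and put

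$$K_i=\mathrm{diag}\{h_l^{-1}K((t_{ij}-t)/h_l)\},\qquad \tilde I_i=\mathrm{diag}\{I(|t_{ij}-t|\le b_lh)\},$$

$$W_i=K_i^{1/2}(\tilde I_i\widehat V_i\tilde I_i)^{+}K_i^{1/2}.$$

Here $+$ denotes the Moore–Penrose inverse. It inverts the principal submatrix selected by $\tilde I_i$ and pads the result with zeros. **The estimator of XQP is the case $b_l=c_l$.** We allow other values because the proof is unchanged, and because the choice $b_l=1$ explains their constants.

For an integer $p\ge0$, let $\boldsymbol x(z)=(1,z,\dots,z^p)^T$, and let $X_i$ have rows $\boldsymbol x(t_{ij}-t)^T$. Let $\widehat{\boldsymbol\beta}\in\mathbb R^{q(p+1)}$ minimize

$$\sum_{i=1}^n\{\boldsymbol Y_i-(I_q\otimes X_i)\boldsymbol\beta\}^TW_i\{\boldsymbol Y_i-(I_q\otimes X_i)\boldsymbol\beta\}.\tag{1}$$

For $k=0,\dots,p$, the estimator of the $k$th derivative of $\boldsymbol m$ is

$$\widehat{\boldsymbol m}^{(k)}(t)=k!\,(I_q\otimes\boldsymbol e_{k+1}^T)\widehat{\boldsymbol\beta},$$

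where $\boldsymbol e_{k+1}$ is the $(k+1)$th unit vector of $\mathbb R^{p+1}$.

## 3 Asymptotic Properties

List the nonempty subsets of $\{1,\dots,J\}$ as $\Omega_v$, $1\le v\le 2^J-1$. Let $\mathcal S_v(u)$ be the event $\{j:t_{1j}=u\}=\Omega_v$. (XQP write $\mathcal S_v(0)$ for our $\mathcal S_v(t)$.) Let $G_v$ be the pair of principal submatrices of $\widehat V_1$ and $V_1$ belonging to the visits in $\Omega_v$. Let $Q_v(u)$ be a regular conditional distribution of $G_v$ given $\mathcal S_v(u)$. We use the following conditions.

**(C1)** The subjects are independent, the $T_i$ are identically distributed, and partial densities exist at $t$. That is, there are continuous functions $f_v\ge0$ near $t$, with $\sum_vf_v(t)>0$, such that

$$\Pr\Big\{\bigcup_{u\in B}\mathcal S_v(u)\Big\}=\int_Bf_v(u)\,du\quad\text{for all intervals }B\text{ near }t,\tag{2}$$

$$\Pr\big[\{j:|t_{1j}-t|\le\delta\}=\Omega_v\big]=\int_{t-\delta}^{t+\delta}f_v(u)\,du+o(\delta)\quad\text{as }\delta\to0.\tag{3}$$

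**(C2)** The matrices $\widehat V_i$ and $V_i$ are measurable functions of $T_i$, and these functions do not depend on $i$ or $n$. For some constant $C$, the principal submatrices belonging to the visits in a fixed neighborhood of $t$ have eigenvalues in $[C^{-1},C]$ for $\widehat V_i$, and in $[0,C]$ for $V_i$.

**(C3)** Whenever $f_v(t)>0$, we have $\int_{-1}^1d\{Q_v(t+\delta z),Q_v(t)\}\,dz\to0$ as $\delta\to0$, where $d$ is the Prokhorov metric.

**(C4)** The derivative $\boldsymbol m^{(p+1)}$ is continuous near $t$, $\int K^2<\infty$, $h\to0$ and $nh\to\infty$.

The conditions on the design, on $\boldsymbol m$ and on the bandwidths are those of XQP, and their covariance constant needs $\int K^2<\infty$ to be finite. They assume that $V_i$ is continuous in $T_i$, which we do not need. They state no condition on $\widehat V_i$, but their proof treats it as a function of $T_i$. The eigenvalue bounds in (C2) are our addition. They hold on a compact design space when $V_i$ and $\widehat V_i$ are continuous and $\widehat V_i$ is positive definite.

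Condition (C3) gives a meaning to conditioning on the null event $\mathcal S_v(t)$. Without some such condition, the constants of XQP are not determined at a given $t$. It holds automatically at almost every $t$. To see this, apply Lebesgue's differentiation theorem to $u\mapsto d\{Q_v(u),Q\}$ for each $Q$ in a countable dense set. By the triangle inequality, at almost every $t$ the upper limit of the integral in (C3) is at most $4\inf_Qd\{Q_v(t),Q\}=0$.

Both (C2) and (C3) hold at every interior $t$ in the usual situation where $\widehat V_i$ is everywhere positive definite and each entry of $\widehat V_i$ and $V_i$ is a fixed continuous function of the two times to which it refers. In that case $Q_v(u)$ is a point mass that moves continuously with $u$.

To state the result, put $\kappa_l(z)=c_l^{-1}K(z/c_l)$ and, for $|z|\le1$, define

$$\Lambda(z)=\mathrm{diag}\{\kappa_1(z)^{1/2},\dots,\kappa_q(z)^{1/2}\},\qquad \tilde I_v(z)=\mathrm{diag}\{I(j\in\Omega_v,\ |z|\le b_l)\},$$

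$$R_v(z)=\{\tilde I_v(z)\widehat V_1\tilde I_v(z)\}^+,\qquad \mathcal W_v(z)=\{\Lambda(z)\otimes I_J\}R_v(z)\{\Lambda(z)\otimes I_J\}.$$

Thus $\mathcal W_v(z)$ is the value of $hW_1$ when the visits in the window are those in $\Omega_v$ and all occur at time $t+hz$. Let $F=I_q\otimes\mathbf 1$, where $\mathbf 1$ is the vector of $J$ ones, and define the $q\times q$ matrices

$$\begin{aligned}w(z)&=\sum_vf_v(t)\,E\{F^T\mathcal W_v(z)F\mid\mathcal S_v(t)\},\\ \bar w(z)&=\sum_vf_v(t)\,E\{F^T\mathcal W_v(z)V_1\mathcal W_v(z)F\mid\mathcal S_v(t)\}.\end{aligned}\tag{4}$$

Terms with $f_v(t)=0$ are omitted. Finally, writing $\boldsymbol x=\boldsymbol x(z)$, set

$$S_*=\int_{-1}^1w(z)\otimes\boldsymbol x\boldsymbol x^T\,dz,\qquad \bar S_*=\int_{-1}^1\bar w(z)\otimes\boldsymbol x\boldsymbol x^T\,dz,$$

$$\boldsymbol D_*=\int_{-1}^1\{w(z)\boldsymbol m^{(p+1)}(t)\}\otimes\boldsymbol x\,z^{p+1}\,dz.$$

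**Proposition 1** Assume (C1)–(C4), and let $\mathcal F_n=\sigma(T_1,\dots,T_n)$. Then $S_*$ is positive definite, and the following hold for $k=0,\dots,p$.

(i) The conditional covariance satisfies

$$\mathrm{Cov}\{\widehat{\boldsymbol m}^{(k)}(t)\mid\mathcal F_n\}=\frac{k!^2}{nh^{1+2k}}(I_q\otimes\boldsymbol e_{k+1}^T)S_*^{-1}\bar S_*S_*^{-1}(I_q\otimes\boldsymbol e_{k+1})+o_P\Big(\frac1{nh^{1+2k}}\Big).\tag{5}$$

(ii) The conditional bias satisfies

$$\mathrm{Bias}\{\widehat{\boldsymbol m}^{(k)}(t)\mid\mathcal F_n\}=\frac{k!\,h^{p+1-k}}{(p+1)!}(I_q\otimes\boldsymbol e_{k+1}^T)S_*^{-1}\boldsymbol D_*+o_P(h^{p+1-k}).\tag{6}$$

XQP state (5) and (6) with other arrays $S$, $\bar S$ and $\boldsymbol D$, which we recall only for comparison. Let $V_0(t)$ be the value of $V_1$ at $T_1=(t,\dots,t)$. Let $\boldsymbol u_s$ be the $s$th column of $F$, and let $E_l$ be the projection onto the $l$th coordinate of $\mathbb R^q$. Put

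$$\xi_v^{(sr)}=E\{\boldsymbol u_s^TR_v(0)\boldsymbol u_r\mid\mathcal S_v(t)\},$$

$$\bar\xi_{v,ll'}^{(sr)}=E\{\boldsymbol u_s^TR_v(0)(E_l\otimes I_J)V_0(t)(E_{l'}\otimes I_J)R_v(0)\boldsymbol u_r\mid\mathcal S_v(t)\}.$$

For $1\le s,r\le q$ and $0\le a,a'\le p$, with the kernel moments written out, their arrays are

$$\begin{aligned}
S_{(s,a),(r,a')}&=h^{-1}\sum_vf_v(t)\,\xi_v^{(sr)}\int z^{a+a'}(\kappa_s\kappa_r)^{1/2}\,dz,\\
\bar S_{(s,a),(r,a')}&=h^{-2}\sum_{v,l,l'}f_v(t)\,\bar\xi_{v,ll'}^{(sr)}\int z^{a+a'}(\kappa_s\kappa_r\kappa_l\kappa_{l'})^{1/2}\,dz,\\
\boldsymbol D_{(s,a)}&=h^{-1}\sum_{v,r}f_v(t)\,m_r^{(p+1)}(t)\,\xi_v^{(sr)}\int z^{a+p+1}(\kappa_s\kappa_r)^{1/2}\,dz.
\end{aligned}\tag{7}$$

**Corollary 1** Assume (C1)–(C4). Suppose that the entries of $\widehat V_1$ linking components $s$ and $r$ vanish whenever $b_s\ne b_r$.

(i) We have $S_*=hS$ and $\boldsymbol D_*=h\boldsymbol D$. Hence the bias formula of XQP holds as they state it.

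(ii) Suppose also that, given $\mathcal S_v(t)$, the matrices $V_1$ and $V_0(t)$ almost surely have the same principal submatrix on the visits in $\Omega_v$, for each $v$ with $f_v(t)>0$. Then $\bar S_*=h^2\bar S$. Hence the covariance formula of XQP holds as they state it.

For the estimator of XQP, the condition on $\widehat V_1$ holds if the bandwidths are equal, or if the working covariance is block diagonal across components. For the variant with $b_1=\dots=b_q=1$, it holds for all bandwidths and working covariances. The condition in (ii) holds if each entry of $V_1$ is a continuous function of the two times to which it refers.

## 4 Numerical Examples

The following examples show that neither of the extra conditions in Corollary 1 can simply be dropped. Both use the estimator of XQP with $k=0$, the kernel $K(z)=\frac12I(|z|\le1)$, and independent visit times that are uniform on $(0,1)$. Both satisfy (C1)–(C4) and the hypotheses stated by XQP, for any smooth $\boldsymbol m$ and any $h\to0$ with $nh\to\infty$.

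**Example 1 (unequal bandwidths).** Take $J=1$, $q=2$, $p=1$ and $(c_1,c_2)=(1/4,1)$. Let $\widehat V_i=V_i$ have unit variances and correlation $1/2$. Consider a subject seen at time $t+hz$, with residuals $r_1$ and $r_2$. Its term in (1), multiplied by $h$, is

$$\tfrac23(2r_1-r_2/2)^2\,I(|z|\le1/4)+\tfrac12r_2^2\,I(|z|\le1).$$

After minimizing over the line fitted to the first component, the sum of the first terms does not depend on the line fitted to the second. So $\widehat m_2(t)$ is the ordinary local linear estimator based on the second component alone. Its leading variance and bias are the classical $1/(2nh)$ and $h^2m_2''(t)/6$.

In (4) we have $\bar w=wV_1w$, where

$$w(z)=\frac23\begin{pmatrix}4&-1\\-1&1\end{pmatrix}\ \text{ for }|z|\le\tfrac14,\qquad w(z)=\begin{pmatrix}0&0\\0&\gamma/2\end{pmatrix}\ \text{ for }\tfrac14<|z|\le1,$$

and $\gamma=1/(V_1)_{22}=1$. The arrays (7) correspond instead to $\gamma=(V_1^{-1})_{22}=4/3$. They invert the whole covariance matrix even where the estimator has discarded the first component.

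Since $w$ is even, intercepts and slopes separate. The second row of $(\int w)^{-1}$ is $(1,4)/(1+3\gamma)$. Its product with $w(z)$ is $(0,\omega(z))$, where $\omega(z)=2/(1+3\gamma)$ for $|z|\le1/4$ and $\omega(z)=2\gamma/(1+3\gamma)$ for $1/4<|z|\le1$. The variance and bias constants are therefore

$$\int\omega^2=\frac{2(1+3\gamma^2)}{(1+3\gamma)^2},\qquad \frac12\int z^2\omega=\frac{1+63\gamma}{96(1+3\gamma)}.$$

Proposition 1 gives the correct values $1/2$ and $1/6$, whereas (7) gives $38/75$ and $17/96$.

**Example 2 (variance depending on another visit).** Take $q=1$, $J=2$, $p=0$ and $t=1/2$. Let $\widehat V_i=I_2$ and $V_i=\{1+(t_{i1}-t_{i2})^2\}I_2$. The estimator is the average of $4nh\{1+o_P(1)\}$ conditionally uncorrelated observations. The average of their variances tends to $1+\int_0^1(u-1/2)^2du=13/12$. Hence $nh$ times the conditional variance tends to $13/48$, in agreement with (5). Since $V_0(t)=I_2$, the arrays (7) give $1/4$.

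## 5 Concluding Remarks

To first order, a subject in the smoothing window acts as one vector observation at one time. This fact gives both expansions, and it reduces the effects of ties, correlation and unequal bandwidths to the two matrix functions $w$ and $\bar w$.

Proposition 1 does not cover a working covariance estimated from the same responses. The estimator is then no longer linear in the responses, so the conditional sandwich formula, on which both our proof and that of XQP rest, is not available. That case needs a separate argument.

## Appendix

Let $\mathcal T_v=\bigcup_{|u-t|\le h}\mathcal S_v(u)$. On this event, write $t+hz_v$ for the common time of the visits in $\Omega_v$. Then $N=\sum_vI(\mathcal T_v)$ is the number of distinct visit times of subject 1 in the window. For small $h$, on $\mathcal T_v$ the pair $G_v$ lies in the compact set $\mathcal G_v$ of pairs of symmetric matrices obeying the bounds in (C2).

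**Lemma A.1** Assume (C1)–(C3), $h\to0$ and $nh\to\infty$. Let $\eta_i=g_n(T_i)$ be vectors of fixed dimension, bounded uniformly in $n$. Suppose that $\eta_1=0$ on $\{N=0\}$, and that $\eta_1=\phi_v(z_v,G_v)+o(1)$ uniformly on $\{N=1\}\cap\mathcal T_v$. Here each $\phi_v$ is a fixed bounded measurable function on $[-1,1]\times\mathcal G_v$, continuous in its second argument. Then

$$\frac1{nh}\sum_{i=1}^n\eta_i\ \xrightarrow{P}\ \sum_vf_v(t)\int_{-1}^1E\{\phi_v(z,G_v)\mid\mathcal S_v(t)\}\,dz.$$

*Proof.* With $\delta=h$, the events in (3) partition $\{N\ge1\}$. Summing (2) and (3) over $v$ therefore gives $EN=O(h)$ and $EN=\Pr(N\ge1)+o(h)$. Hence

$$\Pr(N\ge1)=O(h),\qquad \Pr(N\ge2)\le EN-\Pr(N\ge1)=o(h).$$

By the first bound, each coordinate of $(nh)^{-1}\sum_i\eta_i$ has variance $O\{1/(nh)\}$. It remains to find the limit of the mean.

The difference $\eta_1-\sum_vI(\mathcal T_v)\phi_v(z_v,G_v)$ is zero if $N=0$, uniformly $o(1)$ if $N=1$, and bounded if $N\ge2$. Its expectation is thus $o(h)$, and (2) gives

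$$h^{-1}E\eta_1=\sum_v\int_{-1}^1f_v(t+hz)\,E\{\phi_v(z,G_v)\mid\mathcal S_v(t+hz)\}\,dz+o(1).$$

Terms with $f_v(t)=0$ tend to zero. For the others, (C3) shows that every subsequence has a further subsequence along which $Q_v(t+hz)\to Q_v(t)$ weakly for almost every $z$. Dominated convergence gives the stated limit. ∎

### Proof of Proposition 1

Put $z_{ij}=(t_{ij}-t)/h$. Let $Z_i$ be the matrix $I_q\otimes X_i$ with each $t_{ij}-t$ replaced by $z_{ij}$. Let $\boldsymbol\theta$ have entries $h^am_l^{(a)}(t)/a!$, ordered as in $\boldsymbol\beta$, and define $\boldsymbol\rho_i$ by

$$E(\boldsymbol Y_i\mid\mathcal F_n)=Z_i\boldsymbol\theta+\frac{h^{p+1}}{(p+1)!}\boldsymbol\rho_i.$$

By Taylor's theorem, the $(j,l)$ entry of $\boldsymbol\rho_i$ is $m_l^{(p+1)}(t)z_{ij}^{p+1}+o(1)$, uniformly over $|z_{ij}|\le1$. With $L_i=hZ_i^TW_i$, set

$$\eta_i=(L_iZ_i,\ L_iV_iL_i^T,\ L_i\boldsymbol\rho_i),\qquad (A_n,B_n,\boldsymbol d_n)=\frac1{nh}\sum_{i=1}^n\eta_i.$$

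When $A_n$ is invertible, the normal equations of (1) give

$$\widehat{\boldsymbol m}^{(k)}(t)=k!\,h^{-k}(I_q\otimes\boldsymbol e_{k+1}^T)\widehat{\boldsymbol\theta},\qquad \widehat{\boldsymbol\theta}=(nhA_n)^{-1}\sum_iL_i\boldsymbol Y_i.$$

The $L_i$ are $\mathcal F_n$-measurable and the subjects are independent. So we have the exact identities

$$\mathrm{Cov}(\widehat{\boldsymbol\theta}\mid\mathcal F_n)=\frac{A_n^{-1}B_nA_n^{-1}}{nh},\qquad E(\widehat{\boldsymbol\theta}\mid\mathcal F_n)-\boldsymbol\theta=\frac{h^{p+1}}{(p+1)!}A_n^{-1}\boldsymbol d_n.$$

Thus (5) and (6) follow once we show that $S_*$ is positive definite and that

$$(A_n,B_n,\boldsymbol d_n)\xrightarrow{P}(S_*,\bar S_*,\boldsymbol D_*).\tag{A.1}$$

*Convergence.* Suppose first that $K$ is bounded. The rows and columns of $W_i$ for visits outside the window vanish. Hence $\eta_1=0$ if $N=0$, and $\eta_1$ is uniformly bounded by (C2).

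On $\{N=1\}\cap\mathcal T_v$, write $z=z_v$, $\boldsymbol x=\boldsymbol x(z)$ and $\mathcal W=\mathcal W_v(z)=hW_1$. In the rows for visits inside the window, $Z_1$ agrees with $F(I_q\otimes\boldsymbol x^T)$, and $\boldsymbol\rho_1$ agrees with $F\boldsymbol m^{(p+1)}(t)z^{p+1}+o(1)$. For every $q\times q$ matrix $M$ we have $(I_q\otimes\boldsymbol x)M(I_q\otimes\boldsymbol x^T)=M\otimes\boldsymbol x\boldsymbol x^T$. Therefore

$$\eta_1=\Big((F^T\mathcal WF)\otimes\boldsymbol x\boldsymbol x^T,\ \ (F^T\mathcal WV_1\mathcal WF)\otimes\boldsymbol x\boldsymbol x^T,\ \ \{F^T\mathcal WF\boldsymbol m^{(p+1)}(t)\}\otimes\boldsymbol xz^{p+1}\Big)+o(1).$$

The displayed triple is a bounded function $\phi_v(z,G_v)$. It is continuous in $G_v$ because matrix inversion is continuous. Lemma A.1 now gives (A.1).

If $K$ is unbounded, let $\Gamma=1+\sum_l\kappa_l^2$, which is integrable on $[-1,1]$. Up to constant factors, $\|\phi_v(z,\cdot)\|$ is at most $\Gamma(z)$, and $\|\eta_i\|$ is at most $\Gamma_i=\max_j\Gamma(z_{ij})I(|z_{ij}|\le1)$. The argument above applies to $\eta_iI(\Gamma_i\le\lambda)$ and $\phi_vI\{\Gamma(z)\le\lambda\}$. By (2) and the local boundedness of the $f_v$, this truncation changes each side of (A.1), in $L^1$ norm, by at most a constant times $\int_{-1}^1\Gamma I(\Gamma>\lambda)\,dz$. Letting $\lambda\to\infty$ gives (A.1) again.

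*Positivity.* By (C2), $R_v(z)\succeq C^{-1}\tilde I_v(z)$ in the positive semidefinite order. Since $\kappa_l(z)=0$ for $|z|>b_l$, it follows that $w(z)\succeq c\Lambda(z)^2$, where $c=C^{-1}\sum_vf_v(t)>0$. So $S_*$ dominates the block diagonal matrix with blocks $c\int\kappa_l\,\boldsymbol x\boldsymbol x^Tdz$. Each block is positive definite, because $\kappa_l$ is a density and a nonzero polynomial has finitely many roots. ∎

### Proof of Corollary 1

Group the components by the value of $b_l$. Then $\widehat V_1$ is block diagonal, and $R_v(z)$ is obtained from $R_v(0)$ by setting to zero the blocks with $b_l<|z|$. The matrix $\Lambda(z)\otimes I_J$ already vanishes on those blocks. Hence

$$\mathcal W_v(z)=\sum_{l,l'}\{\kappa_l(z)\kappa_{l'}(z)\}^{1/2}(E_l\otimes I_J)R_v(0)(E_{l'}\otimes I_J).$$

Insert this in (4) and use $(E_l\otimes I_J)\boldsymbol u_s=I(l=s)\boldsymbol u_s$ to get

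$$w_{sr}=\sum_vf_v(t)\,\xi_v^{(sr)}(\kappa_s\kappa_r)^{1/2}.$$

Comparison with (7) gives $S_*=hS$ and $\boldsymbol D_*=h\boldsymbol D$.

The matrix $R_v(0)$ vanishes outside the rows and columns of the visits in $\Omega_v$. Under the condition in (ii), we may therefore replace $V_1$ by $V_0(t)$ in (4). This gives

$$\bar w_{sr}=\sum_{v,l,l'}f_v(t)\,\bar\xi_{v,ll'}^{(sr)}(\kappa_s\kappa_r\kappa_l\kappa_{l'})^{1/2},$$

so $\bar S_*=h^2\bar S$. The powers of $h$ cancel in $S_*^{-1}\boldsymbol D_*$ and in $S_*^{-1}\bar S_*S_*^{-1}$, which turns (5) and (6) into the formulas of XQP. ∎

## References

Chen K and Jin Z, Local polynomial regression analysis of clustered data. Biometrika 2005; 92: 59–74.

Fan J and Gijbels I, Local Polynomial Modelling and Its Applications. Chapman & Hall, London; 1996.

Leadbetter MR, On three basic results in the theory of stationary point processes. Proceedings of the American Mathematical Society 1968; 19: 115–117.

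Lin X and Carroll RJ, Nonparametric function estimation for clustered data when the predictor is measured without/with error. Journal of the American Statistical Association 2000; 95: 520–534.

Noack C, Olma T and Rothe C, Inference in regression discontinuity designs with clustered data. arXiv:2603.18870; 2026.

Parzen E, On estimation of a probability density function and mode. Annals of Mathematical Statistics 1962; 33: 1065–1076.

Ruppert D and Wand MP, Multivariate locally weighted least squares regression. Annals of Statistics 1994; 22: 1346–1370.

Wang N, Marginal nonparametric kernel regression accounting for within-subject correlation. Biometrika 2003; 90: 43–52.

Xiang D, Qiu P and Pu X, Nonparametric regression analysis of multivariate longitudinal data. Statistica Sinica 2013; 23: 769–789.
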